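\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Tsub}{\mathcal{T}_{\rm sub}}

\title{Safe Pattern Pruning without the Dual Optimum: \\ A One-Variable Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper we revisit the \emph{safe pattern pruning (SPP) rule} of Nakagawa, Suzumura, Karasuyama, Tsuda and Takeuchi, which certifies that a whole subtree of patterns is absent from the optimal sparse predictive model.
The existing proofs link the primal and dual optimal solutions, confine the latter to a ball, and maximize a linear function over that ball.
Our main contribution is a proof that needs none of these three steps.
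We suppose that a pruned pattern has a non-zero optimal coefficient, and move that coefficient away from zero.
Along this path the objective stays above a line, by weak duality, and below a parabola, by one-variable calculus.
The pruning condition forces the line to cross the parabola, which is a contradiction.
The same argument gives the later elastic-net version of the rule, and shows that the loss need not be convex.

\begin{center}
{\bf Keywords}
\end{center}
Safe pattern pruning, Safe screening, Sparse learning, Weak duality, Elementary proof
\end{abstract}

\section{Introduction} \label{sec:introduction}

In this paper, we ask how little is needed to prove that safe pattern pruning is safe.
The setting is predictive pattern mining, where an $L_1$-penalized linear model has one binary feature for each subgraph or item-set in a database.
There are far too many such features to list, but they form a tree in which a pattern becomes rarer as it grows.
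The main theorem of Nakagawa et al.~\cite{spp} gives a test that is evaluated at one node of this tree.
If the test succeeds, the node and all its descendants have coefficient zero at the optimum.

Earlier arguments for tests of this kind fall into two groups.
The first and larger group uses a \emph{safe region}, that is, a set known to contain the dual optimal solution \cite{elghaoui}.
The most widely used region is a ball whose radius is determined by the duality gap \cite{fercoq,ndiaye15,ndiaye17}.
Both the SPP rule and its extension by Yoshida et al.~\cite{yoshida} are built on this ball.
General treatments are given in \cite{raj,ndiaye20}, and smaller balls are derived in \cite{ryu} from a refined Fenchel--Young inequality.

The second group does without a region.
In integer programming, \emph{reduced-cost fixing} excludes a value of a variable when that value would lift a dual lower bound above a known objective value \cite{nw}.
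Atamt\"urk and G\'omez \cite{ag} screen $L_0$-regularized regression problems in this way.
Closest to our aim, Herzet, Elvira and Dang \cite{herzet} introduced \emph{region-free} tests for $L_1$-penalized convex problems and recovered a modified form of the gap-ball test.
The idea of dispensing with a safe region for $L_1$ screening is therefore theirs.
As we understand their result (we rely on its abstract and on \cite[\S4.1]{ryu}), the modified test is centered at the negative loss gradient of a primal point.
The SPP rule requires a test centered at an arbitrary dual feasible point.

Our main contribution is a direct proof of the SPP rule with its original hypotheses and constants.
It keeps two elementary facts that the existing proofs also use, namely weak duality and a monotonicity bound on the tree.
Everything else is replaced by the observation that a differentiable function of one variable has derivative zero at an interior minimum.

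The individual tools are classical.
The tree bound goes back to Kudo et al.~\cite{kudo} and is used in the same way in \cite{spp}.
Keeping one slack term in weak duality is the device behind reduced-cost fixing.
Playing a quadratic upper bound against a global lower bound is a standard step in smooth optimization; see, e.g., the proof of Theorem~2.1.5 in \cite{nesterov}.
What we add is to apply these tools on the ray along which one optimal coefficient grows in absolute value.

\subsection{Notation and outline}

We write $[n]$ for $\{1,\ldots,n\}$ and $\bm e_s$ for the unit vector of coordinate $s$.
A function is called $L$-Lipschitz if it is Lipschitz continuous with constant $L$ in the Euclidean norm.

\S\ref{sec:preliminaries} recalls the problem and the existing proofs.
\S\ref{sec:main} contains the new proof and an extension, and \S\ref{sec:conclusions} sums up.
The Appendix supplies the remaining proofs, so that no result from the cited literature is assumed.

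\section{Preliminaries} \label{sec:preliminaries}

We keep the setting and the symbols of \cite{spp}.

\subsection{Problem setup} \label{subsec:setup}

A database has $n$ records with responses $y_1,\ldots,y_n$ and a finite set $\cT$ of patterns.
Let $x_{it}=1$ if pattern $t$ occurs in record $i$, and $x_{it}=0$ otherwise.
The patterns are the nodes of a tree, and $\Tsub(t)$ consists of $t$ and its descendants.
A descendant of $t$ contains $t$ as a sub-pattern, so
\begin{align} \label{eq:monotone}
 0 \le x_{it'} \le x_{it}
 \qquad \text{for all } i\in[n],\ t'\in\Tsub(t).
\end{align}

For $\lambda>0$, the \emph{primal problem} is
\begin{align} \label{eq:primal}
 \min_{\bm w\in\RR^{\cT},\, b\in\RR} \;
 P_\lambda(\bm w,b)
 := \sum_{i\in[n]} f(\bm\alpha_i^\top\bm w+\beta_i b+\gamma_i)+\lambda\|\bm w\|_1,
\end{align}
where $\alpha_{it}:=\beta_i x_{it}$. The \emph{dual problem} is
\begin{align} \label{eq:dual}
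\begin{aligned}
 \max_{\bm\theta\in\RR^n}\;\; &
 D_\lambda(\bm\theta):=-\frac{\lambda^2}{2}\|\bm\theta\|_2^2+\lambda\bm\delta^\top\bm\theta \\
 \text{s.t.}\;\; &
 \Big|\sum_{i\in[n]}\alpha_{is}\theta_i\Big|\le 1 \ \ (s\in\cT),
 \qquad \bm\beta^\top\bm\theta=0,
 \qquad \theta_i\ge\varepsilon \ \ (i\in[n]).
\end{aligned}
\end{align}
The loss and the constants depend on the task:
\begin{center}
\begin{tabular}{l|ccccc}
 & $f(z)$ & $\beta_i$ & $\gamma_i$ & $\delta_i$ & $\varepsilon$ \\ \hline
 regression ($y_i\in\RR$) & $\frac12 z^2$ & $1$ & $-y_i$ & $y_i$ & $-\infty$ \\[2pt]
 classification ($y_i=\pm1$) & $\frac12\max\{0,1-z\}^2$ & $y_i$ & $0$ & $1$ & $0$
\end{tabular}
\end{center}
The derivative $f'(z)$ equals $z$ in the first case and $\min\{0,z-1\}$ in the second, so it is $1$-Lipschitz in both.
These are the two cases for which \cite{spp} specifies the dual problem.
Arbitrary losses with a Lipschitz gradient are covered in \S\ref{subsec:extension}.

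\subsection{Existing proofs} \label{subsec:existing}

The proof in \cite{spp} has five ingredients.
\begin{enumerate}
 \item[(a)] Weak duality gives $P_\lambda\ge D_\lambda$ on feasible points.
 \item[(b)] Strong duality and the KKT conditions link a primal optimum $\bm w^*$ to the dual optimum $\bm\theta^*$, so that $|\sum_i\alpha_{is}\theta_i^*|<1$ implies $w_s^*=0$.
 \item[(c)] Strong concavity of $D_\lambda$, the first-order condition for $\bm\theta^*$ on the dual feasible set, and (a) place $\bm\theta^*$ in a ball. This step is quoted from \cite{ndiaye15}.
 \item[(d)] The function $|\sum_i\alpha_{is}\theta_i|$ is maximized over the intersection of the ball with a hyperplane, using Lagrange multipliers.
 \item[(e)] The result is bounded uniformly over a subtree by \eqref{eq:monotone}.
\end{enumerate}
Step (d) can be shortened to the Cauchy--Schwarz inequality.
This gives the simplest route we know of in the literature: the sphere test of \cite[Theorems~3 and~6, and Eq.~(8)]{ndiaye17}, followed by (e).
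That route still needs (b) and (c), which carry its convex analysis.
The proof below keeps (a) and (e) and dispenses with (b), (c) and (d).

\section{Safe pattern pruning in one variable} \label{sec:main}

We now turn to the new proof.

\subsection{Basic idea} \label{subsec:idea}

Suppose that a dual feasible point satisfies the constraint of some pattern with slack.
Then the primal objective exceeds the dual value by at least $\lambda$ times the slack times the absolute coefficient of that pattern.
Applied at the optimum, this shows only that the coefficient is small.

To show that it is zero, we suppose otherwise and make it \emph{larger} in absolute value.
Since we move away from the kink of the $L_1$ norm, the objective is smooth along the whole path.
Since we start at a minimum, it rises at most quadratically.
The lower bound, however, rises linearly.
If the duality gap is small, the lower bound overtakes the upper bound, which is impossible.

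\subsection{Main theorem} \label{subsec:theorem}

Fix any $(\tilde{\bm w},\tilde b)\in\RR^{\cT}\times\RR$ and any $\tilde{\bm\theta}$ that is feasible for \eqref{eq:dual}. Put
\begin{gather*}
 u_t:=\max\Bigg\{\sum_{i:\,\beta_i\tilde\theta_i>0}\alpha_{it}\tilde\theta_i,\
 -\sum_{i:\,\beta_i\tilde\theta_i<0}\alpha_{it}\tilde\theta_i\Bigg\},
 \qquad
 v_t:=\sum_{i\in[n]}\alpha_{it}^2, \\
 r_\lambda:=\frac{1}{\lambda}\sqrt{2\big(P_\lambda(\tilde{\bm w},\tilde b)-D_\lambda(\tilde{\bm\theta})\big)}.
\end{gather*}

\begin{theo}[SPP rule \cite{spp}] \label{theo:main}
 Let $(\bm w^*,b^*)$ be any optimal solution of \eqref{eq:primal}, and let $t\in\cT$. If
 \begin{align*}
  {\rm SPPC}(t):=u_t+r_\lambda\sqrt{v_t}<1,
 \end{align*}
 then $w^*_{t'}=0$ for every $t'\in\Tsub(t)$.
\end{theo}

In the picture of \S\ref{subsec:idea}, the line has slope $\lambda(1-u_t)$.
The parabola has second derivative $v_t$ and starts at height $\frac12\lambda^2r_\lambda^2$, the duality gap.

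\subsection{Proof of Theorem~\ref{theo:main}} \label{subsec:proof}

Write $c_s:=\sum_{i\in[n]}\alpha_{is}\tilde\theta_i$ for $s\in\cT$.
We first record the two facts shared with the existing proofs.
Each is verified in a few lines in the Appendix.
The first is the tree bound (e).

\begin{lemm} \label{lemm:tree}
 If $t'\in\Tsub(t)$, then $|c_{t'}|\le u_t$ and $v_{t'}\le v_t$.
\end{lemm}

The second is weak duality (a), with one of the usually discarded terms kept.
It also shows that $r_\lambda$ is well defined.

\begin{lemm} \label{lemm:weak}
 For every $(\bm w,b)$ and every $s\in\cT$,
 \begin{align*}
  P_\lambda(\bm w,b)-D_\lambda(\tilde{\bm\theta})\;\ge\;\lambda(1-|c_s|)\,|w_s|\;\ge\;0.
 \end{align*}
\end{lemm}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Suppose that $a:=|w^*_{t'}|>0$ for some $t'\in\Tsub(t)$.
Let $\sigma$ be the sign of $w^*_{t'}$, and define
\begin{align*}
 \phi(h):=P_\lambda(\bm w^*+\sigma h\bm e_{t'},\,b^*)-D_\lambda(\tilde{\bm\theta}),
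 \qquad h>-a.
\end{align*}
On this interval the penalty is affine in $h$.
As $f'$ is $1$-Lipschitz, $\phi$ is differentiable and $\phi'$ is Lipschitz with constant $\sum_i\alpha_{it'}^2=v_{t'}\le v_t$.
Optimality of $(\bm w^*,b^*)$ gives $\phi'(0)=0$ and $\phi(0)\le\frac12\lambda^2r_\lambda^2$.
Hence, for all $h\ge0$,
\begin{align} \label{eq:sandwich}
 \lambda(1-u_t)\,h
 \;<\;\lambda(1-u_t)(a+h)
 \;\le\;\phi(h)
 \;\le\;\tfrac12\lambda^2r_\lambda^2+\tfrac12v_th^2 .
\end{align}
The first inequality uses $u_t<1$, the second uses Lemmas~\ref{lemm:tree} and~\ref{lemm:weak}, and the third follows by integrating $\phi'(h)\le v_th$.

Take $h=\lambda r_\lambda^2/(1-u_t)$.
The left end of \eqref{eq:sandwich} equals $\lambda^2r_\lambda^2$.
The hypothesis $r_\lambda\sqrt{v_t}<1-u_t$ gives $\sqrt{v_t}\,h\le\lambda r_\lambda$, so the right end is at most $\lambda^2r_\lambda^2$.
This is a contradiction.
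\end{proof}

The cases $r_\lambda=0$ and $v_t=0$ need no separate treatment, and the primal optimum need not be unique.
The dual optimal solution never appears.

\subsection{Other losses and penalties} \label{subsec:extension}

The same proof applies to any smooth loss and to the elastic-net penalty.
Let $F:\RR^n\to\RR$ have an $L$-Lipschitz gradient, where $L>0$.
We do not assume that $F$ is convex.
Let $A$ be the matrix with entries $\alpha_{is}=\beta_ix_{is}$, and let $\omega(x):=\lambda(|x|+\frac\kappa2x^2)$ with $\kappa\ge0$.
Writing $g^*(\bm p):=\sup_{\bm z}\{\bm p^\top\bm z-g(\bm z)\}$ for the conjugate of a function $g$, set
\begin{align*}
 P(\bm w,b)&:=F(A\bm w+b\bm\beta)+\sum_{s\in\cT}\omega(w_s), \\
 D(\bm\theta)&:=-F^*(-\lambda\bm\theta)-\sum_{s\in\cT}\omega^*\big(\lambda(A^\top\bm\theta)_s\big).
\end{align*}

\begin{prop} \label{prop:general}
 Let $(\tilde{\bm w},\tilde b)$ be arbitrary, and let $\tilde{\bm\theta}$ satisfy $\bm\beta^\top\tilde{\bm\theta}=0$ and $D(\tilde{\bm\theta})>-\infty$.
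 Define $u_t$ and $v_t$ as in \S\ref{subsec:theorem}, and put
 \begin{align*}
  r:=\frac1\lambda\sqrt{2L\big(P(\tilde{\bm w},\tilde b)-D(\tilde{\bm\theta})\big)}.
 \end{align*}
 Let $(\hat{\bm w},\hat b)$ be a local minimizer of $P$ with $P(\hat{\bm w},\hat b)\le P(\tilde{\bm w},\tilde b)$, for example a global minimizer.
 If $u_t+r\sqrt{v_t}<1$, then $\hat w_{t'}=0$ for every $t'\in\Tsub(t)$.
\end{prop}

The proof is in the Appendix.
Taking $\kappa=0$ and $F(\bm z)=\sum_if(z_i+\gamma_i)$ covers problem \eqref{eq:primal} for every loss $f$ with a Lipschitz derivative, and for $L=1$ the formula for $r$ is that for $r_\lambda$.
For convex $F$ and $\bm\beta=(1,\ldots,1)^\top$, the proposition is Theorem~4 of \cite{yoshida}, whose dual variable is $\lambda\tilde{\bm\theta}$.
For non-convex $F$ the rule remains safe, although it may prune less because the duality gap need not close.

\section{Conclusions} \label{sec:conclusions}

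We have proved the SPP rule by comparing a line with a parabola.
Apart from the monotonicity of patterns, the proof uses the non-negativity of a square and calculus in one variable.
Strong duality, the dual optimal solution and safe regions are not needed for this rule, and neither is convexity of the loss.
A natural next question is whether tests based on smaller regions, such as those of \cite{ryu}, have equally short one-variable proofs.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lemm:tree}]
We have $c_{t'}=\sum_ix_{it'}\beta_i\tilde\theta_i$.
Comparing term by term with the help of \eqref{eq:monotone},
\begin{align*}
 -u_t\;\le\sum_{i:\,\beta_i\tilde\theta_i<0}x_{it}\beta_i\tilde\theta_i
 \;\le\;c_{t'}\;\le
 \sum_{i:\,\beta_i\tilde\theta_i>0}x_{it}\beta_i\tilde\theta_i\;\le\;u_t .
\end{align*}
Likewise, $v_{t'}=\sum_i\beta_i^2x_{it'}^2\le\sum_i\beta_i^2x_{it}^2=v_t$.
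\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemm:weak}]
Let $z_i:=\bm\alpha_i^\top\bm w+\beta_ib$ and $q_i:=\max\{\varepsilon,\delta_i-z_i\}$.
In both tasks,
\begin{align*}
 f(z_i+\gamma_i)=\tfrac12q_i^2
 \;\ge\;\lambda\tilde\theta_iq_i-\tfrac12\lambda^2\tilde\theta_i^2
 \;\ge\;\lambda\tilde\theta_i(\delta_i-z_i)-\tfrac12\lambda^2\tilde\theta_i^2 .
\end{align*}
The first inequality is $(q_i-\lambda\tilde\theta_i)^2\ge0$.
The second is an equality in regression and follows from $\tilde\theta_i\ge0$ in classification.
Since $\bm\beta^\top\tilde{\bm\theta}=0$, we have $\sum_i\tilde\theta_iz_i=\sum_sc_sw_s$.
Summing over $i$ and adding the penalty therefore gives
\begin{align*}
 P_\lambda(\bm w,b)-D_\lambda(\tilde{\bm\theta})
 \;\ge\;\lambda\sum_{s\in\cT}\big(|w_s|-c_sw_s\big)
 \;\ge\;\lambda\sum_{s\in\cT}(1-|c_s|)\,|w_s| .
\end{align*}
Feasibility gives $|c_s|\le1$, so every term is non-negative and we may drop all but one.
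\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
By the definition of $F^*$ and $\bm\beta^\top\tilde{\bm\theta}=0$, we have
$F(A\bm w+b\bm\beta)+F^*(-\lambda\tilde{\bm\theta})\ge-\lambda\sum_sc_sw_s$. Thus
\begin{align} \label{eq:weak-general}
 P(\bm w,b)-D(\tilde{\bm\theta})
 \;\ge\;\sum_{s\in\cT}\big(\omega(w_s)+\omega^*(\lambda c_s)-\lambda c_sw_s\big).
\end{align}
Every summand is non-negative by the definition of $\omega^*$, so $r$ is well defined.
Moreover $\omega^*\ge-\omega(0)=0$.

Suppose that $a:=|\hat w_{t'}|>0$ for some $t'\in\Tsub(t)$.
Let $\sigma$ be the sign of $\hat w_{t'}$, and put
$\phi(h):=P(\hat{\bm w}+\sigma h\bm e_{t'},\hat b)-D(\tilde{\bm\theta})$ for $h>-a$.
Lemma~\ref{lemm:tree} still applies, since its proof does not use feasibility.
Hence $\phi'$ is $(Lv_t+\lambda\kappa)$-Lipschitz.
The assumptions on $(\hat{\bm w},\hat b)$ give $\phi'(0)=0$ and $\phi(0)\le\lambda^2r^2/(2L)$.
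Keeping only the summand $s=t'$ in \eqref{eq:weak-general}, we obtain for $h\ge0$
\begin{align*}
 \lambda(1-u_t)(a+h)+\frac{\lambda\kappa}{2}(a+h)^2
 \;\le\;\phi(h)\;\le\;
 \frac{\lambda^2r^2}{2L}+\frac{Lv_t+\lambda\kappa}{2}\,h^2 .
\end{align*}
Since $a>0$ and $u_t<1$, it follows that
\begin{align*}
 \lambda(1-u_t)\,h\;<\;\frac{\lambda^2r^2}{2L}+\frac{Lv_t}{2}\,h^2 .
\end{align*}
At $h=\lambda r^2/\big(L(1-u_t)\big)$ the left side equals $\lambda^2r^2/L$.
The right side is at most $\lambda^2r^2/L$, because $r\sqrt{v_t}<1-u_t$.
This is a contradiction.
\end{proof}

\end{document}
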